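# Minimax Estimation of Local Lyapunov Exponents in Continuous-Time Autoregressions: The Gain from Fine Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existing estimators of local Lyapunov exponents over a fixed number of steps converge at the rate of nonparametric derivative estimation. This paper determines how much that rate can be improved when the series is recorded continuously.

The model is a scalar autoregression of order $p$ with additive Brownian noise. Its drift has Hölder smoothness $s\ge2$ and equals a known stable linear function outside an arbitrary ball. The loss is the mean absolute error of any one exponent over a fixed horizon, along an independent path of the process. The minimax rate is found up to constants, apart from a logarithmic factor at finitely many values of $s$ for each $p\ge3$. It is always polynomially faster than the derivative rate. For $s=3$ and $p=1,2,3$, the rate exponents $2/7$, $1/4$, $2/9$ become $3/7$, $1/3$, $7/24$. For $p\ge3$ the least favourable perturbations are supported on curved tubes, whose shape changes abruptly with $s$ and $p$. The same bounds hold for the discrete Euler autoregression with a Gaussian initial state and a sufficiently small step.

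KEY WORDS: Local Lyapunov exponents; Minimax lower bound; Finely sampled time series; Hypoelliptic diffusion; Regularization by noise.

## 1 Introduction

Local Lyapunov exponents (LLEs) describe how a small error in the present state grows over a finite horizon. They are used to tell the predictable parts of a series from the unpredictable ones, so it matters how accurately data can determine them.

One-dimensional versions were studied by Wolff (1992) and Yao and Tong (1994), and multidimensional ones by Bailey, Ellner and Nychka (1997) and Lu and Smith (1997). For the global exponent, see Whang and Linton (1999) and Shintani and Linton (2004). Our starting point is Lu (n.d., Theorem 4). For an autoregression of order $p$ and a fixed number of steps, his local quadratic estimator has bias of order $h^2$ and variance of order $(nh^{p+2})^{-1}$. The resulting rate is the case $s=3$ of $n^{-(s-1)/(2s+p)}$, the optimal rate for the gradient of a function of smoothness $s$ (Stone 1980). Lu handles a finely sampled series by taking a larger time delay, which returns the problem to a fixed number of steps.

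Fine sampling over a time span $n$ does not improve the rate for the gradient: a bump of radius $h$ and height $h^s$ carries information $O(nh^{2s+p})$ even in a continuous record. However, an LLE now depends on the gradient through integrals along a rough random curve. We find the resulting gain, with a lower bound for all estimators, under assumptions (A)–(C) below.

Three other lines of work are close to ours. Chen and Gao (2026) obtain minimax rates for integrals of a regression function over smooth submanifolds. Delattre, Gloter and Yoshida (2022) and Dexheimer and Strauch (2022) find nonclassical rates for the invariant density of a second-order system, and their variance bounds reflect the same geometry as our case $p=2$. The cancellation in integrals of a gradient along a noisy path is the basis of regularization by noise (Davie 2007; Flandoli, Gubinelli and Priola 2010). These papers do not treat LLE estimation, and we know of no earlier minimax rate for the present problem.

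Subsection 1.1 sets up the model and Subsection 1.2 states the results. The estimator is built in Section 2 and the lower bound is proved in Section 3. Section 4 passes to discrete time. Section 5 lists what remains open.

### 1.1 Local Lyapunov exponents in continuous time

Let $X_t=(x_t,x_t',\ldots,x_t^{(p-1)})^\top$, and consider

$$dx_t^{(p-1)}=m(X_t)\,dt+dW_t,\qquad m(x)=a^\top x+g(x),$$

where $W$ is a standard Brownian motion. Let $e_1,\ldots,e_p$ be the standard basis, $Sx=(x_2,\ldots,x_p,0)^\top$ and $A=S+e_pa^\top$. The state space form is

$$dX_t=AX_t\,dt+e_p\,dY_t,\qquad dY_t=g(X_t)\,dt+dW_t. \tag{1.1}$$

We make the following assumptions.

(A) The vector $a$ is known, and all eigenvalues of $A$ have negative real part.

(B) The unknown $g$ belongs to the class $\mathcal G$ of functions that vanish outside a ball $K$ centred at $0$ and have Hölder norm of order $s\ge2$ at most $B$. For integer $s$, the derivatives of order $s-1$ are Lipschitz. Both $B>0$ and the radius of $K$ are arbitrary but fixed.

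(C) Either the process is stationary, or it starts from $\pi$, the Gaussian stationary law for $g=0$. The results hold under both conventions.

The law of the process is denoted by $P_g$. Along a path $\omega=(\omega_t)_{0\le t\le T}$, the Jacobian solves

$$\dot J_t=\{A+e_p\nabla g(\omega_t)^\top\}J_t,\qquad J_0=I.$$

If $\delta_1\ge\cdots\ge\delta_p$ are the singular values of $J_T$, the LLEs are $\lambda_i(\omega;g)=T^{-1}\log\delta_i$.

The data are $(x_t)_{0\le t\le n}$, which determine $X$ and $Y$ on $[0,n]$. We estimate the function $\omega\mapsto\lambda_i(\omega;g)$ and integrate the error over the paths that the system produces. Thus the minimax risk is

$$\mathcal R_n=\inf_{\hat\lambda}\sup_{g\in\mathcal G}\mathrm E_g\,|\hat\lambda(\omega)-\lambda_i(\omega;g)|,$$

where $\omega$ is a copy of $(X_t)_{t\le T}$ independent of the data. Positive constants $c,C$ may depend on $p,s,a,B,K,T$, but not on $g$ or $n$.

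### 1.2 Effect of fine sampling

Put $\gamma_1=1$ and $\gamma_k=2/(2k-1)$ for $k\ge2$. For $1\le k\le p-1$ define

$$d_k=\gamma_k+\sum_{l=1}^{p-1}\min\{1,(l-\tfrac12)\gamma_k\},\qquad r_k=\frac{s-1+\gamma_k/2}{2s+d_k}.$$

Explicitly,

$$r_1=\frac{2s-1}{4s+2p-1},\qquad r_k=\frac{(2k-1)(s-1)+1}{(2k-1)(2s+p)-k^2-k+3}\quad(k\ge2).$$

Let

$$r=\frac{s}{2s+1}\ \text{ if }p=1,\qquad r=\min_{1\le k\le p-1}r_k\ \text{ if }p\ge2. \tag{1.2}$$

**Theorem 1** *Assume (A)–(C), and fix $T>0$ and $1\le i\le p$. For all large $n$,*

$$c\,n^{-r}\le\mathcal R_n\le C\,n^{-r},$$

*except that the upper bound is $Cn^{-r}\log n$ when the minimum in (1.2) is attained more than once.*

The exception requires $p\ge3$, and for each $p$ it concerns finitely many $s$. The singular values need not be simple. Since $d_k\le p$ and $r_1<s/(2s+p)$,

$$\frac{s-1}{2s+p}<r\le\frac{s}{2s+p}, \tag{1.3}$$

with equality on the right only for $p=1$. So the cost of differentiation is always reduced, and it disappears only in dimension one.

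The formula can be read as follows. Place bumps of height $h^s$ and thickness $h$ on tubes that the path follows for a time $\tau$. The path meets about $1/\tau$ tubes, and with random signs their total effect on an LLE is $h^{s-1}\tau^{1/2}$. Within time $\tau$, noise spreads the path by $\tau^{1/2},\tau^{3/2},\ldots,\tau^{p-3/2}$ in the $p-1$ transverse directions. For $\tau=h^{\gamma_k}$ a tube must therefore have volume $h^{d_k}$, and its sign cannot be reliably detected when $nh^{2s+d_k}\le1$.

The result also applies within the discrete model class of Lu (n.d.). Let $Dx_l=(x_{l+1}-x_l)/\Delta$ and $X_l^\Delta=(x_l,Dx_l,\ldots,D^{p-1}x_l)^\top$, and consider

$$D^px_l=m(X_l^\Delta)+\Delta^{-1/2}\varepsilon_{l+1},\qquad X_0^\Delta\sim\pi, \tag{1.4}$$

with independent standard normal $\varepsilon_l$. This is a nonlinear autoregression of order $p$ with additive noise. Define its LLEs per unit time as $T^{-1}\log\delta_i$, using the product of $L=T/\Delta$ Jacobians of the state map for $X^\Delta$. Let $\mathcal R_n^\Delta$ be the corresponding risk, based on $n/\Delta$ transitions.

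**Corollary 1** *Assume (A) and (B). If $\Delta\le n^{-2}$, and $T/\Delta$ and $n/\Delta$ are integers, then $\mathcal R_n^\Delta$ satisfies the bounds of Theorem 1.*

**Example 1.** For $s=3$ the rate exponents are as follows. None of these cases has a logarithmic factor.

| $p$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| Local quadratic, fixed number of steps | 2/7 | 1/4 | 2/9 | 1/5 | 2/11 | 1/8 |
| Theorem 1 | 3/7 | 1/3 | 7/24 | 7/27 | 7/30 | 11/71 |
| Least favourable $k$ | – | 1 | 2 | 2 | 2 | 3 |

For $p=3$ there is a change of regime at $s=4$. The exponent is $(3s-2)/(6s+6)$ for $2\le s<4$, and $(2s-1)/(4s+5)$ for $s>4$.

## 2 Estimation of local Lyapunov exponents

### 2.1 Comparison with the linear model

Under $P_0$ the process is Gaussian, with semigroup $\mathcal P_uf(x)=\mathrm Ef(e^{uA}x+N_u)$. Here $N_u\sim N(0,Q_u)$ and $Q_u=\int_0^ue^{tA}e_pe_p^\top e^{tA^\top}dt$. For $0<u\le T+2$, as quadratic forms,

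$$Q_u\asymp\operatorname{diag}(u^{2p-1},\ldots,u^3,u). \tag{2.1}$$

Indeed, $Q_u$ is positive definite, and after this diagonal scaling it tends, as $u\to0$, to the Gram matrix of the monomials $t^{p-l}/(p-l)!$ on $[0,1]$. Write $f_t^g(x,y)$ for the transition density of (1.1).

**Lemma 1** *Fix a radius $R$, on which the constants may depend.*

*(a) $|X_t-Z_t|\le C$ for all $t$, for a process $Z$ with law $P_0$.*

*(b) $c\le f_t^g(x,y)\le C$ for $1\le t\le2$ and $|x|,|y|\le R$. The density of $X_t$ is at most $C$ for every $t\ge0$, and that of $X_0$ is at least $c$ on $|x|\le R$.*

*(c) For functionals $F$ of the path on $[0,T]$, $\mathrm E_g|F|\le C(\mathrm E_0F^2)^{1/2}$. On such paths with $\sup_t|\omega_t|\le R$, $dP_g/dP_0\ge c$.*

PROOF. Part (a) follows by variation of constants, since $g$ is bounded and $e^{tA}$ decays exponentially.

Given $X_0$, the Girsanov density is $\mathcal E_t=\exp(\int_0^tg\,dY-\frac12\int_0^tg^2du)$. The function $G(x)=\int_0^{x_p}g(x_1,\ldots,x_{p-1},u)\,du$ is bounded, as are $\nabla G$ and $\partial_p^2G$. Itô's formula for $G$ gives

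$$|\log\mathcal E_t|\le C\big(1+\sup_{u\le t}|X_u|\big),\qquad t\le T+2. \tag{2.2}$$

For $1\le t\le2$, the Gaussian bridge from $x$ to $y$ has mean $O(|x|+|y|)$, and the supremum of its centred part has bounded exponential moments. Hence

$$|\log\{f_t^g(x,y)/f_t^0(x,y)\}|\le C(1+|x|+|y|).$$

This proves the first claim of (b), and also that $f_1^g(x,y)\le Ce^{C|x|}$ for all $y$. With (a), it gives the upper bound on the density of $X_t$ for $t\ge1$, and both bounds on the stationary density. If $X_0\sim\pi$ and $t\le1$, conditioning on $X_t=y$ alone in (2.2) bounds the density by $C\pi(y)e^{C|y|}\le C$.

The second claim of (c) follows from (b) and (2.2). If $X_0\sim\pi$, the first follows from $\mathrm E_0(\mathcal E_t^2\mid X_0)\le e^{B^2t}$ and Cauchy–Schwarz. In the stationary case, evaluate $F$ on $[1,T+1]$. Under $P_0$ the conditional density of $X_0$ given $X_1$ is bounded, so $f_1^0(x,y)\le C\pi(y)/\pi(x)$. Therefore

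$$\mathrm E_g(|F|\mid X_0=x)\le C\{\mathrm E_0(F^2\mid X_0=x)\}^{1/2}\le C\pi(x)^{-1/2}(\mathrm E_0F^2)^{1/2}.$$

Finally, $\mathrm E_g\pi(X_0)^{-1/2}\le C\,\mathrm E\pi(Z_0)^{-2/3}<\infty$ by (a). □

### 2.2 Linear functionals of the drift

The next estimator combines the mixture predictor of Yang and Barron (1999) with an inverse-weighted correction in the manner of Robins, Rotnitzky and Zhao (1994).

**Lemma 2** *There are estimators $\hat I(\psi)$, $\psi\in L^2(\mathbb R^p)$, such that*

$$\mathrm E_g\Big|\hat I(\psi)-\int g\psi\Big|1_\Omega\le Cn^{-1/2}\|\psi\|_2+\int|\psi|\Lambda_g.$$

*The event $\Omega$ and the nonrandom function $\Lambda_g\ge0$ do not depend on $\psi$. They satisfy $P_g(\Omega^c)\le C/n$ and $\int\Lambda_g\le Cn^{-2s/(2s+p)}$.*

PROOF. We may replace $\psi$ by $\psi1_K$. Divide the record into blocks $[2\nu,2\nu+2]$, and call a block usable if $|X_{2\nu}|\le R$. Let $\Omega$ be the event that at least half the blocks are usable. The sum $\sum_\nu|Z_{2\nu}|^2$ has mean and variance $O(n)$. So Lemma 1(a) and Chebyshev's inequality give $P_g(\Omega^c)\le C/n$ for a large fixed $R$, which we take to exceed the radius of $K$.

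Let $\epsilon=n^{-s/(2s+p)}$. The class $\mathcal G$ has an $\epsilon$-net $\mathcal N\subset\mathcal G$ in the uniform norm with $\log|\mathcal N|\le C\epsilon^{-p/s}$ (Kolmogorov and Tikhomirov 1961). Given $X_0$, the Kullback–Leibler divergence from $P_g$ to the uniform mixture over $\mathcal N$ is at most $\log|\mathcal N|+n\epsilon^2/2\le Cn\epsilon^2$. Let $H_\nu$ be the Hellinger distance between the true law and the mixture law of block $\nu$, given its past. The chain rule gives

$$\sum_\nu\mathrm E_gH_\nu^2\le Cn\epsilon^2. \tag{2.3}$$

Fix a usable block, and put $q_g(y)=\int_1^2f_t^g(X_{2\nu},y)\,dt$. Define $\bar q$ and $\bar g\bar q$ as the posterior means of $q_{\tilde g}$ and $\tilde gq_{\tilde g}$ over $\tilde g\in\mathcal N$, given the past. Then $|\bar g|\le B$, and $c\le q_g,\bar q\le C$ on $K$.

For $\phi\in L^2(K)$, consider $\int\phi(X_t)dt$ and $\int\phi(X_t)dY_t$ over the second half of the block. Their true conditional means are $\int\phi q_g$ and $\int\phi gq_g$. Their conditional second moments are at most $C\|\phi\|_2^2$ under both laws. By Cauchy–Schwarz, their means under the two laws differ by at most $CH_\nu\|\phi\|_2$. Thus $q_g-\bar q$ and $gq_g-\bar g\bar q$ have $L^2(K)$ norm at most $CH_\nu$, and hence so does $g-\bar g$.

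Define

$$I_\nu=\int_K\bar g\psi+\int_{2\nu+1}^{2\nu+2}\frac{\psi(X_t)}{\bar q(X_t)}\{dY_t-\bar g(X_t)dt\}.$$

Its conditional variance is at most $C\|\psi\|_2^2$. Its conditional mean is $\int g\psi+\int\psi z_\nu$, where

$$z_\nu=(g-\bar g)(q_g/\bar q-1)1_K,\qquad\|z_\nu\|_1\le CH_\nu^2.$$

Set $z_\nu=0$ on the other blocks, and let $\hat I(\psi)$ be the average of $I_\nu$ over usable blocks (zero if there are none). The conditionally centred terms are martingale differences. The claim follows with $\Lambda_g=Cn^{-1}\sum_\nu\mathrm E_g|z_\nu|$, by (2.3). □

### 2.3 Smoothing along the path

Take a Littlewood–Paley decomposition $g=\sum_{j\ge0}g_j$, with $g_j=\Gamma_j*g$. Writing $h=2^{-j}$, the Fourier transform of $\Gamma_j$ is bounded by $C$ and supported in $|\xi|\le2/h$, and

$$\|\nabla\Gamma_j\|_1\le C/h,\qquad\|g_j\|_\infty\le Ch^s,\qquad\|\nabla g_j\|_\infty\le Ch^{s-1}.$$

The quantity to be estimated is $F_t(g)=\int_0^t\nabla g(\omega_u)\,du$. At level $j$, we replace each state on the path by its forecast distribution at lead time $\tau\in[0,1]$ under the linear model. That is, we put

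$$\psi_{j,\tau,t}(y)=\int_0^t\{\mathcal P_\tau\nabla\Gamma_j(\cdot-y)\}(\omega_u)\,du,\qquad\text{so that}\qquad\int g\psi_{j,\tau,t}=\int_0^t\mathcal P_\tau\nabla g_j(\omega_u)\,du.$$

**Lemma 3** *Let $\psi=\psi_{j,\tau,t}$, $t\le T$ and $h=2^{-j}$.*

*(a) $\sup_y\mathrm E_g|\psi(y)|\le C/h$.*

*(b) $\mathrm E_0\|\psi\|_2^2\le Ch^{-1}\prod_{l=1}^p\max(h,\tau^{l-1/2})^{-1}$. For $\tau=0$ it is also at most $Ch^{-p-1/2}$, and at most $Ch^{-1}$ if $p=1$.*

*(c) $\mathrm E_0|F_t(g_j)-\int g\psi|^2\le Ch^{2s-2}\tau$. For $p=2$ and $\tau\ge h$ it is also at most $Ch^{2s-1}\log^2(e\tau/h)$.*

PROOF. Part (a) follows from Lemma 1(b) and $\|\mathcal P_\tau f\|_1\le C\|f\|_1$.

(b) Under $P_0$, the increment $\omega_u-\omega_0$ is the sum of $(e^{uA}-I)\omega_0$ and an independent copy of $N_u$. The matrix $(e^{uA}-I)/u$ has a bounded inverse on $(0,T]$. With (2.1), this gives

$$\operatorname{Var}\{\eta^\top(\omega_u-\omega_0)\}\ge c(u^2|\eta|^2+u\eta_p^2).$$

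Hence $\mathrm E_0|\int_0^te^{\mathrm i\eta^\top\omega_u}du|^2\le C/(|\eta|+\eta_p^2)$. By Plancherel's theorem,

$$\mathrm E_0\|\psi\|_2^2\le C\int_{|\xi|\le2/h}\frac{|\xi|^2e^{-\xi^\top Q_\tau\xi}}{|\eta|+\eta_p^2}\,d\xi,\qquad\eta=e^{\tau A^\top}\xi.$$

The first bound follows from $|\xi|^2/|\eta|\le C/h$ and (2.1). If $\tau=0$, the integrand is at most $Ch^{-2}/(h^{-1}+\xi_p^2)$, which gives the second bound. If also $p=1$, the integrand is at most $1$.

(c) Let $f$ be a component of $\nabla g_j$, let $\Phi=\int_0^\tau\mathcal P_uf\,du$, and let $\mathcal L$ be the generator of $\mathcal P$. Since $\mathcal L\Phi=\mathcal P_\tau f-f$,

$$\int_0^t(f-\mathcal P_\tau f)(\omega_u)\,du=\Phi(\omega_0)-\Phi(\omega_t)+\int_0^t\partial_p\Phi(\omega_u)\,dW_u.$$

Invariance of $\pi$ gives $\pi\{(\partial_p\Phi)^2\}=-2\pi(\Phi\mathcal L\Phi)$. The second moment of the left side is therefore at most $C\|f\|_\infty\pi(|\Phi|)$. The first claim follows from $|\Phi|\le C\tau h^{s-1}$.

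For the second, put $\ell=\log(e\tau/h)$. It suffices to show $\pi(|\Phi|)\le Ch^s\ell^2$. Let $G_u(y)=\mathrm Eg_j(y+N_u)$, so that $\mathcal P_u\nabla g_j(x)=(\nabla G_u)(e^{uA}x)$. Differentiating the Gaussian density and using (2.1),

$$|\partial_1^\alpha\partial_2^\beta G_u|\le Ch^su^{-(3\alpha+\beta)/2},\qquad\alpha+\beta\le2.$$

This settles $f=\partial_2g_j$. It also shows that $\partial_uG_u=\frac12\{(e^{uA}e_2)^\top\nabla\}^2G_u=O(h^s/u)$. As $(Ae^{uA}x)_1=x_2+O(u|x|)$, we get

$$\frac{d}{du}G_u(e^{uA}x)=x_2\,\mathcal P_u\partial_1g_j(x)+O\{h^s(u^{-1}+|x|u^{-1/2})\}.$$

Integrate over $[h,\tau]$, and use $|f|\le Ch^{s-1}$ on $[0,h]$. For $f=\partial_1g_j$ this gives

$$|\Phi(x)|\le Ch^s\big[1+\min\{\tau/h,\ (1+|x|)\ell/|x_2|\}\big],$$

whose integral against $\pi$ is at most $Ch^s\ell^2$. □

### 2.4 LLE estimators and the upper bound

For $g,\tilde g\in\mathcal G$, the corresponding Jacobians satisfy

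$$\tilde J_T-J_T=\int_0^T\tilde J_T\tilde J_t^{-1}e_p\,\dot F_t(\tilde g-g)^\top J_t\,dt.$$

The Jacobians, their inverses and their time derivatives are bounded uniformly over paths. Integration by parts and Weyl's inequality give $|\lambda_i|\le C$ and

$$|\lambda_i(\omega;\tilde g)-\lambda_i(\omega;g)|\le C\|F(\tilde g)-F(g)\|_*,\qquad\|F\|_*=|F_T|+\int_0^T|F_t|\,dt. \tag{2.4}$$

Given a top level $j_1$ and lead times $\tau_j$, define

$$\hat F_t=\hat I\Big(\sum_{j\le j_1}\psi_{j,\tau_j,t}\Big)$$

componentwise, with stochastic integrals chosen jointly measurable in $(t,\omega)$. Fix a finite $n^{-1}$-net of $\mathcal G$ in the $C^1$ norm. For each $\omega$, let $\hat g$ minimize $\|\hat F-F(\hat g)\|_*$ over this net, and put $\hat\lambda(\omega)=\lambda_i(\omega;\hat g)$.

Let $b_j^2$ be the bound in Lemma 3(c), and $nv_j^2$ the bound in Lemma 3(b). Apply Lemma 2 conditionally on $\omega$, and then Lemmas 1(c) and 3. By (2.4), the risk is at most a constant times

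$$\frac1n+\sup_{t\le T}\mathrm E_g\Big|\sum_{j>j_1}F_t(g_j)\Big|+2^{j_1}n^{-2s/(2s+p)}+\sum_{j\le j_1}(b_j+v_j). \tag{2.5}$$

Write $\rho=n^{-r}$.

*The case $p=1$.* Take $2^{-j_1}\asymp n^{-1/(2s+1)}$ and all $\tau_j=0$. The last two terms of (2.5) are $O(\rho)$. For $f=\sum_{j>j_1}g_j$, Itô's formula gives $F_t(f)=2\int_{\omega_0}^{\omega_t}f-2\int_0^tf(\omega_u)\,d\omega_u$. So the second term is $O(\|f\|_\infty)=O(\rho)$.

For $p\ge2$, let $j_1$ be the largest $j$ with $2^{-j(s-1)}\ge\rho$. The second term of (2.5) is then $O(\rho)$. So is the third, because $rs/(s-1)\le2r\le2s/(2s+p)$ by (1.3). It remains to bound the last sum.

*The case $p=2$.* Let $h_*=n^{-2/(4s+3)}$, so that $\rho^2=h_*^{2s-1}=n^{-1}h_*^{-5/2}$. At level $h=2^{-j}$, put $q=h_*/h$.

If $q\le1$, take $\tau_j=0$. Then $b_j=0$ and $v_j^2\le C\rho^2q^{5/2}$.

If $q>1$, take $\tau_j=\min(1,h_*q^5)$. Then $b_j\le C\rho q^{1/2-s}\log(eq)$. When $\tau_j<1$, we have $v_j^2\le C(nh^2\tau_j^{1/2})^{-1}=C\rho^2q^{-1/2}$. When $\tau_j=1$, we have $v_j^2\le C2^j/n$, and $2^{j_1}\le h_*^{-3/2}$. Each of these series sums to $O(\rho)$.

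*The case $p\ge3$.* Given a nominal value $\tau\in(0,1]$, take $\tau_j=\tau$ if $\tau\ge h$, and $\tau_j=0$ otherwise. In both cases Lemma 3 gives

$$b_j^2\le Ch^{2s-2}\tau,\qquad v_j^2\le\frac{C}{nh^2}\prod_{l=1}^{p-1}\max\{h,(\tau\vee h)^{l-1/2}\}^{-1}. \tag{2.6}$$

Write $h=n^{-u}$, where $0\le u\le u_1=r/(s-1)$, and put $z(u)=2r-(2s-2)u\ge0$. With $\tau=n^{-z(u)}$, the bounds in (2.6) are $C\rho^2$ and $C\rho^2n^{\varphi(u)}$, where

$$\varphi(u)=2r-1+2u+\sum_{l=1}^{p-1}\min\{u,\ (l-\tfrac12)u,\ (l-\tfrac12)z(u)\}.$$

This function is piecewise linear. Its corners are the points where $z(u)=\gamma_ku$, $1\le k\le p-1$, and its value there is $r/r_k-1\le0$. At the end points, $\varphi(0)=2r-1<0$ and $\varphi(u_1)=2rs/(s-1)-1<0$. The latter holds because $r\le r_2\le(3s-2)/(6s+6)$ and $s\ge2$. Thus $\varphi\le0$ throughout, and summing over $O(\log n)$ levels gives $C\rho\log n$.

If the minimum in (1.2) is attained only once, $\varphi$ vanishes at a single point $u_*$, and $\varphi(u)\le-c_0|u-u_*|$ for some $c_0>0$. Take instead $\tau=n^{-z(u)-\kappa|u-u_*|}$, with $\kappa=c_0/(2p^2)$. Then (2.6) gives

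$$b_j^2+v_j^2\le C\rho^2n^{-\kappa|u-u_*|}=C\rho^22^{-\kappa|j-u_*\log_2n|},$$

and the sum is $O(\rho)$. This proves the upper bounds in Theorem 1. □

## 3 The lower bound

### 3.1 Reduction to counting

We use a hypercube of alternatives, as in Assouad (1983). Suppose that $\phi_1,\phi_2,\ldots$ are finitely many functions with disjoint supports and $n\|\phi_j\|_2^2\le C$. Suppose also that $g_\theta=g_*+\sum_j\theta_j\phi_j\in\mathcal G$ whenever all $|\theta_j|\le1$.

Given $\mu>0$, call $j$ *active* for $\omega$ if $\partial\lambda_i(\omega;g_\theta)/\partial\theta_j$ is at least $\mu$ on the whole cube, or at most $-\mu$ on the whole cube. Let $N(\omega)$ be the number of active indices.

**Lemma 4** *If $\mathcal A$ is a set of paths contained in a fixed ball, then $\mathcal R_n\ge c\mu\,\mathrm E_0(1_{\mathcal A}N^{1/2})$.*

PROOF. By Lemma 1, at the cost of a constant factor we may replace the law of $\omega$ by $P_0$ restricted to $\mathcal A$, and start the record from the uniform law on $K$. The new law of the record is at most $C$ times the old one, so its marginal densities remain bounded.

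Give $\theta$ independent fair signs. As the supports are disjoint, the likelihood is proportional in $\theta$ to $\exp(\sum_j\theta_j\Xi_j)$, where

$$\Xi_j=\int_0^n\phi_j(X_t)\{dY_t-g_*(X_t)dt\}=\theta_j\int_0^n\phi_j^2(X_t)\,dt+\int_0^n\phi_j(X_t)\,dW_t.$$

The signs are therefore independent under the posterior, and $\mathrm E|\Xi_j|\le C$. The posterior law of $\theta_j$ is a mixture of a point mass and a fair sign. The fair sign has weight $2/(1+e^{2|\Xi_j|})\ge e^{-2|\Xi_j|}$, whose mean is at least $c$ by Jensen's inequality.

Fix $\omega$, and let $N'$ count the active indices that draw the fair sign. Then $N'\le N$ and $\mathrm EN'\ge cN$, so $\mathrm E\sqrt{N'}\ge c\sqrt N$.

Now condition on everything except these $N'$ signs. Orient them so that $\lambda_i$ increases in each, and let $\Sigma$ be their sum. Both $\lambda_i-\mu\Sigma$ and $\operatorname{sgn}\Sigma$ are nondecreasing. Nondecreasing functions of independent signs have nonnegative covariance (Harris 1960). Hence, conditionally,

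$$\mathrm E|\lambda_i-\hat\lambda|\ge\operatorname{Cov}(\lambda_i,\operatorname{sgn}\Sigma)\ge\mu\,\mathrm E|\Sigma|\ge c\mu\sqrt{N'}.$$

Taking expectations proves the lemma. □

### 3.2 Tubes along the flow

Let $p\ge2$. Fix $k\le p-1$, and put $h=n^{-1/(2s+d_k)}$ and $\tau=h^{\gamma_k}\ge h$. We show that $\mathcal R_n\ge cn^{-r_k}$. The tubes below are thickened versions of the balls that Nagel, Stein and Wainger (1985) attach to a hypoelliptic operator. No result from that theory is needed.

*Step 1: the base model.* For $a_*\in\mathbb R^p$, let $A_*=S+e_pa_*^\top$. If $A_*$ has eigenvalues $-q,-2q,\ldots,-pq$, its Vandermonde eigenvector matrix has condition number polynomial in $q$. So $e^{TA_*}$ has distinct singular values for large $q$. The discriminant of $e^{TA_*^\top}e^{TA_*}$ is analytic in $a_*$, and is therefore nonzero on a dense set.

Choose $a_*$ in this set and close to $a$. Then $A_*$ is invertible. Multiplying $(a_*-a)^\top x$ by a cutoff gives $g_*\in\mathcal G$ of norm at most $B/2$, with $a^\top x+g_*(x)=a_*^\top x$ on a smaller concentric ball $K_0$.

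Let $\delta_i,U_i,V_i$ be the $i$th singular value and the left and right singular vectors of $e^{TA_*}$. Put

$$w(t)=\frac{U_i^\top e^{(T-t)A_*}e_p}{T\delta_i}\;e^{tA_*}V_i.$$

This is the continuous-time form of the weights in Lu (n.d., Theorem 4). The scalar factor is not identically zero, since $e_p,A_*e_p,\ldots$ span $\mathbb R^p$. The first coordinate of $e^{tA_*}V_i$ is not constant, since $A_*V_i\ne0$, and the second coordinate is its derivative. By analyticity, $w_1w_2$ has no zero on some interval $[t_1,t_2]\subset(0,T)$.

Choose $v>0$ so small that the $v$-neighbourhood of the path $\bar\omega_t=(vt,v,0,\ldots,0)^\top$, $t\le T$, lies in $K_0$. For a small fixed $\epsilon\le1/4$, let

$$\mathcal A=\{\sup_{t\le T}|\omega_t-\bar\omega_t|<\epsilon v\}.$$

We have $P_0(\mathcal A)>0$. Indeed, $\omega_0$ has a positive density, and given $\omega_0$ the last coordinate has a law equivalent to that of Brownian motion and determines the others by integration.

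Place $\asymp1/\tau$ nonoverlapping slabs $\{\alpha\le x_1\le\alpha+\tau\}$ in $\{vt_1\le x_1\le vt_2\}$. On $\mathcal A$ the first coordinate increases at a speed in $[v/2,2v]$. Each slab is therefore crossed exactly once, in time $\asymp\tau$, during $[t_1-\epsilon,t_2+\epsilon]$.

*Step 2: regular crossings.* Fix a smooth nonzero $\beta\ge0$ supported in $(0,1)$. In integrals over a crossing, $\beta$ and $\beta'$ are evaluated at $(\omega_{t,1}-\alpha)/\tau$. Let $t_0$ be the entrance time. Call the crossing *regular* if

$$|\omega_{t,p}-\omega_{t_0,p}|\le M\tau^{1/2}\quad\text{throughout it},\tag{3.1}$$

and, when $p=2$, if also

$$\Big|\int\beta'\,(\omega_{t,2}-\omega_{t_0,2})\,dt\Big|\ge\tau^{3/2}/M.\tag{3.2}$$

Apply the strong Markov property at $t_0$. Uniformly over the entrance points allowed by $\mathcal A$, the process

$$\big(\tau^{-1}(\omega_{t_0+\tau u,1}-\alpha),\ \tau^{-1/2}(\omega_{t_0+\tau u,p}-\omega_{t_0,p})\big),\qquad0\le u\le2/v,$$

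converges in law to $(\omega_{t_0,2}u,W_u)$. The integral in (3.2), divided by $\tau^{3/2}$, thus has a centred normal limit with variance $\omega_{t_0,2}^{-3}\int\beta^2\ge c$. We can therefore fix $M$ so that, for large $n$ and every slab,

$$P_0(\mathcal A\text{ holds and the crossing is regular})\ge P_0(\mathcal A)/2. \tag{3.3}$$

*Step 3: coordinates.* For $x_1$ near $\alpha$ and $(x_2,\ldots,x_p)$ within $v/2$ of $(v,0,\ldots,0)$, write

$$x=e^{uS}(\alpha,y_2,\ldots,y_p)^\top$$

with $u$ near zero. Since $x_2\ge v/2$, the implicit function theorem makes $(x_1,y)$ a smooth coordinate system. Its derivative bounds do not depend on $\alpha$, because $Se_1=0$. The function $y(x)$ is constant along the flow $e^{uS}$, and $y_l(x)=x_l+O(|x_1-\alpha|)$. For $p=2$ we have $y_2=x_2$. For $p\ge3$, inside the slab,

$$\nabla y_2=e_2-(x_3/x_2)e_1+O(\tau). \tag{3.4}$$

On a regular crossing, repeated integration of (3.1) shows that the $l$th coordinate of $\omega_{t_0+u}-e^{uS}\omega_{t_0}$ is $O(\tau^{p-l+1/2})$. Multiplication by $e^{-uS}$ preserves these bounds, as $u=O(\tau)$. The properties of $y$ then give

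$$|y_l(\omega_t)-y_l(\omega_{t_0})|\le C_1\tau^{p-l+1/2},\qquad2\le l\le p. \tag{3.5}$$

*Step 4: the perturbations.* Let $\sigma_l=\max(h,8C_1\tau^{p-l+1/2})$. Take a rectangular lattice in the $y$ variables with spacings $\sigma_2,\ldots,\sigma_p$, shifted uniformly at random. Let $\chi$ be smooth, supported in $(-\frac12,\frac12)$, and equal to $1$ on $[-\frac14,\frac14]$. For each slab and each lattice point $z$ within $v/3$ of $(v,0,\ldots,0)$, define

$$\phi(x)=\epsilon_0h^s\,\beta\Big(\frac{x_1-\alpha}{\tau}\Big)\,\frac{y_2-z_2}{\sigma_2}\,\prod_{l=2}^p\chi\Big(\frac{y_l-z_l}{\sigma_l}\Big).$$

These functions have disjoint supports in $K_0$. All widths are at least $h$, so derivatives of order $\nu\le\lceil s\rceil$ are $O(\epsilon_0h^{s-\nu})$. Hence $g_\theta\in\mathcal G$ for a small fixed $\epsilon_0$. Moreover,

$$n\|\phi\|_2^2\le Cnh^{2s}\tau\prod_l\sigma_l\le Cnh^{2s+d_k}=C.$$

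So Lemma 4 applies for every shift, with the same constant.

Call a regular crossing *central* if some lattice point satisfies $|y_l(\omega_{t_0})-z_l|\le\sigma_l/8$ for all $l$. Given $\omega\in\mathcal A$, this has probability $4^{1-p}$ over the shift. By (3.5), every factor $\chi$ in the corresponding $\phi$ then equals $1$, with zero derivative, throughout the crossing.

*Step 5: central crossings give active indices.* On a central crossing,

$$\int_0^Tw(t)^\top\nabla\phi(\omega_t)\,dt=\frac{\epsilon_0h^s}{\sigma_2}\{I_1+w_1(t_0)I_2\}+O(h^s\tau^{1/2}), \tag{3.6}$$

where

$$I_1=\int\beta\,w(t)^\top\nabla y_2(\omega_t)\,dt,\qquad I_2=\frac1\tau\int\beta'\,\{y_2(\omega_t)-y_2(\omega_{t_0})\}\,dt.$$

To obtain the remainder, use $w_1(t)=w_1(t_0)+O(\tau)$ and $\tau^{-1}\int\beta'\,dt=O(\tau^{1/2})$. The latter holds because $\int\beta'\,\omega_{t,2}\,dt=0$, while $\omega_{t,2}\ge v/2$ varies by $O(\tau^{1/2})$.

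Suppose $p\ge3$. On $\mathcal A$ we have $|\omega_{t,3}/\omega_{t,2}|\le2\epsilon$. By (3.4), for small $\epsilon$ the function $w^\top\nabla y_2$ has constant sign and is bounded away from zero. Thus $|I_1|\ge c\tau$, whereas $I_2=O(\tau^{3/2})$ by (3.5). Also $\sigma_2\asymp h$, since $\gamma_k(p-\frac32)\ge1$.

Suppose $p=2$. Then $\tau=h$, $\sigma_2\asymp\tau^{1/2}$ and $I_1=O(\tau)$. By (3.2), $|w_1(t_0)I_2|\ge c\tau^{1/2}$.

In both cases (3.6) has modulus at least $ch^{s-1}\tau$.

On $\mathcal A$, the Jacobian for $g_\theta$ is $J_t=e^{tA_*}+O(h^{s-1})$, uniformly in $\theta$. The singular values of $J_T$ are therefore simple. Differentiating a simple singular value gives

$$\frac{\partial\lambda_i(\omega;g_\theta)}{\partial\theta_j}=\int_0^T\{w(t)+O(h^{s-1})\}^\top\nabla\phi_j(\omega_t)\,dt.$$

Since $\int|\nabla\phi_j(\omega_t)|\,dt\le Ch^{s-1}\tau$, the error term is $o(h^{s-1}\tau)$. So each central crossing gives an active index, with $\mu=ch^{s-1}\tau$.

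Let $N_1\le\min(N,C/\tau)$ be the number of central crossings. By (3.3), averaging over the path and the shift gives $\mathrm E(1_{\mathcal A}N_1)\ge c/\tau$. Hence $\mathrm E(1_{\mathcal A}N^{1/2})\ge c\tau^{-1/2}$, and Lemma 4 yields

$$\mathcal R_n\ge ch^{s-1}\tau^{1/2}=cn^{-r_k}.$$

Maximizing over $k$ proves the lower bound for $p\ge2$.

### 3.3 The one-dimensional case

Take $h=n^{-1/(2s+1)}$, $g_*=0$, and the $\asymp1/h$ functions $\phi_j(x)=\epsilon_0h^s\beta(x/h-j)$ that are supported in $K$. Under $P_0$, Itô's formula for a primitive of $\phi_j$ gives

$$T\frac{\partial\lambda_1}{\partial\theta_j}=\int_0^T\phi_j'(\omega_t)\,dt=-2M_j+\zeta_j,\qquad M_j=\int_0^T\phi_j(\omega_t)\,dW_t,$$

with $\mathrm E_0|\zeta_j|\le Ch^{s+1}$. We have $\mathrm E_0M_j^2\asymp h^{2s+1}$. Since $f_u^0\le Cu^{-1/2}$ for $u\le T$, Burkholder's inequality gives

$$\mathrm E_0M_j^4\le C\,\mathrm E_0\Big(\int_0^T\phi_j^2(\omega_t)\,dt\Big)^2\le Ch^{4s+2}.$$

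By the Paley–Zygmund inequality, each $j$ is active, with $\mu=ch^{s+1/2}$, with probability at least some $c_1>0$. Take $\mathcal A=\{\sup_t|\omega_t|\le R\}$ with $P_0(\mathcal A^c)\le c_1/2$. Then $\mathrm E_0(1_{\mathcal A}N)\ge c/h$ and $N\le C/h$. Lemma 4 gives $\mathcal R_n\ge ch^s$, which completes the proof of Theorem 1. □

## 4 Application to discrete time series

PROOF OF COROLLARY 1. Given $X_0\sim\pi$ and a path $Y$, define $X$ by the first equation of (1.1), and define

$$X_0^\Delta=X_0,\qquad X_{l+1}^\Delta=(I+\Delta A)X_l^\Delta+e_p(Y_{(l+1)\Delta}-Y_{l\Delta}).$$

Let $P_g^\Delta$ be the law under which $dY_t=g(X_{\lfloor t/\Delta\rfloor}^\Delta)\,dt+dW_t$. Then $X^\Delta$ follows (1.4). It is also sufficient, since the rest of $Y$ consists of independent Brownian bridges. So $\mathcal R_n^\Delta$ is unchanged if $(X_0,Y)$ is revealed for both the record and the evaluation path.

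Under either law, $Y$ is a Brownian motion plus a bounded drift. For small $\Delta$, assumption (A) gives

$$\|e^{uA}-(I+\Delta A)^l\|\le C\Delta e^{-cu}\qquad\text{when }|u-l\Delta|\le2\Delta.$$

Variation of constants now gives $\sup_t\mathrm E|X_t-X_{\lfloor t/\Delta\rfloor}^\Delta|^2\le C\Delta$.

As $g$ is Lipschitz, the Kullback–Leibler divergence between the two joint laws of record and path is at most $Cn\Delta$. Their total variation distance is at most $C(n\Delta)^{1/2}$. As $\nabla g$ is Lipschitz, Gronwall's inequality shows that the discrete and continuous LLEs differ in mean by $O(\Delta^{1/2})$. Both are bounded, so the estimators may be taken bounded. Therefore

$$|\mathcal R_n^\Delta-\mathcal R_n|\le C(n\Delta)^{1/2}\le Cn^{-1/2}=o(n^{-r}).\qquad\square$$

## 5 Concluding remarks

Under (A)–(C), a continuous record improves on the derivative rate for every LLE along typical paths, and (1.2) gives the largest rate exponent that any estimator can attain. That exponent is set by the way noise spreads through the derivatives of a scalar series.

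Several questions remain. We have not determined whether a logarithmic factor is needed when the minimum in (1.2) is tied. The condition $\Delta\le n^{-2}$ is only sufficient, and the rates for coarser steps are open. Our estimator uses the smoothness $s$ and a finite net of $\mathcal G$, so it establishes the rate without being a practical algorithm. Evaluation along the record itself, measurement error and confidence intervals have not been treated.

## References

[1] Assouad, P. (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris Sér. I*, **296**, 1021–1024.

[2] Bailey, B. A., Ellner, S. and Nychka, D. W. (1997). Chaos with confidence: asymptotics and applications of local Lyapunov exponents. *Fields Inst. Commun.*, **11**, 115–133.

[3] Chen, X. and Gao, W. Y. (2026). Thin sets are not equally thin: minimax learning of submanifold integrals. arXiv:2507.12673.

[4] Davie, A. M. (2007). Uniqueness of solutions of stochastic differential equations. *Int. Math. Res. Not.*, rnm124.

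[5] Delattre, S., Gloter, A. and Yoshida, N. (2022). Rate of estimation for the stationary distribution of stochastic damping Hamiltonian systems with continuous observations. *Ann. Inst. H. Poincaré Probab. Statist.*, **58**.

[6] Dexheimer, N. and Strauch, C. (2022). Estimating the characteristics of stochastic damping Hamiltonian systems from continuous observations. arXiv:2109.13190.

[7] Flandoli, F., Gubinelli, M. and Priola, E. (2010). Flow of diffeomorphisms for SDEs with unbounded Hölder continuous drift. *Bull. Sci. Math.*, **134**, 405–422.

[8] Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, **56**, 13–20.

[9] Kolmogorov, A. N. and Tikhomirov, V. M. (1961). ε-entropy and ε-capacity of sets in functional spaces. *Amer. Math. Soc. Transl. (2)*, **17**, 277–364.

[10] Lu, Z. Q. (n.d.). Statistical estimation of local Lyapunov exponents: toward characterizing predictability in nonlinear systems. Manuscript.

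[11] Lu, Z. Q. and Smith, R. L. (1997). Estimating local Lyapunov exponents. *Fields Inst. Commun.*, **11**, 135–151.

[12] Nagel, A., Stein, E. M. and Wainger, S. (1985). Balls and metrics defined by vector fields I: basic properties. *Acta Math.*, **155**, 103–147.

[13] Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.*, **89**, 846–866.

[14] Shintani, M. and Linton, O. (2004). Nonparametric neural network estimation of Lyapunov exponents and a direct test for chaos. *J. Econometrics*, **120**, 1–33.

[15] Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.*, **8**, 1348–1360.

[16] Whang, Y.-J. and Linton, O. (1999). The asymptotic distribution of nonparametric estimates of the Lyapunov exponent for stochastic time series. *J. Econometrics*, **91**, 1–42.

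[17] Wolff, R. C. L. (1992). Local Lyapunov exponents: looking closely at chaos. *J. R. Statist. Soc. B*, **54**, 353–371.

[18] Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, **27**, 1564–1599.

[19] Yao, Q. and Tong, H. (1994). Quantifying the influence of initial values on nonlinear prediction. *J. R. Statist. Soc. B*, **56**, 701–725.
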